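# Near-Optimal Fixed-Budget Constrained Best Arm Identification in Grouped Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a bandit with $K$ arms, each made of $M$ separately sampled attributes. Within a budget of $T$ samples, the learner must find the arm of highest mean among those whose attributes all exceed a threshold. We first prove a lower bound on the required budget, for every gap profile and every small error level. It has two terms: a one-time cost of locating violated attributes, and a cost per unit of $\log(1/\delta)$. We then give a parameter-free algorithm, Multi-Threshold Sequential Halving (MTSH), which matches both terms up to logarithmic factors. On every instance its error exponent is at least a universal constant times the one stated by Mukherjee and Moharir (2026), and it can be larger by a factor of order $K$. For example, when all gaps have order $\varepsilon$ and the competing arms are infeasible, the exponent improves from $T\varepsilon^2/(KM\log K)$ to $T\varepsilon^2/(K+M\log K)$.

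## 1 INTRODUCTION

In fixed-budget best arm identification, a learner spends a prescribed number of samples and then recommends one arm (Audibert et al., 2010). In the grouped version, an arm is a bundle of attributes, such as the performances of one advertisement on several audiences. A bundle is acceptable only if every attribute meets a minimum standard (Dharod et al., 2024).

Mukherjee and Moharir (2026) introduced the fixed-budget form of this problem and the algorithm FCSR. Their main theorem bounds its error probability by
$$3K^2\exp\Big(-\frac{T}{32R^2\log(K)H_{FC}}\Big),\qquad H_{FC}=\max\{H_2^R,H_f,H_{\rm tbp}\}.\tag{1}$$
The three terms measure the difficulty of comparing means, of confirming that the best arm is feasible, and of exposing infeasible arms. The last two both contain a factor $K$. Their lower bound takes $K=M$ and exhibits one hard instance in a class with bounded $H_{FC}$. It leaves open whether $H_{FC}$ describes the difficulty of a given instance.

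**Our Contributions.** We show that $H_{FC}$ can overstate the difficulty by a polynomial factor, and we identify its replacement.

1. Theorem 3(a) improves (1) for all $K$ and $M$, up to a universal constant in the exponent. The term $H_{\rm tbp}$ is divided by $K$. The factor $K/\log K$ in $H_f$ drops to one plus the number of infeasible arms whose mean is at least that of the best arm, whenever this is smaller.
2. Theorems 1 and 3(b) determine, up to logarithmic factors, the budget needed for error $\delta$ on every gap profile, beyond a minimum of $24KM$ samples.
3. The logarithmic factors depend on the ratio between the range of the means and the best arm's margin. Proposition 2 shows that such a dependence is necessary. Without it, the price of not knowing the instance is of order at least $K$, compared with $\log K$ in the unconstrained problem.

**Related Work.** Successive Rejects (SR; Audibert et al., 2010) and Sequential Halving (Karnin et al., 2013) are the standard unconstrained algorithms. A loss of $\log K$ in their exponent is unavoidable (Carpentier and Locatelli, 2016; Goldberger, 2026). APT (Locatelli et al., 2016) classifies means against a threshold. We use all three algorithms as components. Applying APT within an arm follows FCSR.

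Faizal and Nair (2022) study a fixed budget with one constraint, observed together with the reward. All their gaps are capped by the best arm's margin, so their bound pays for that margin $K$ times. Bian and Tan (2025) study asymptotic rates in a linear model.

In the fixed-confidence setting, Dharod et al. (2024) treat grouped arms, and Cai and Kandasamy (2025) treat separately tested constraints. Both discard each arm by its mean or by its feasibility, whichever is cheaper, and our hardness parameter keeps this idea. Cai and Kandasamy leave open a lower bound on the cost of finding the violated constraints. Theorem 1 gives one in the fixed-budget grouped model.

Balagopalan et al. (2026) convert fixed-confidence algorithms into fixed-budget ones at a logarithmic loss. That route inherits the cost of certifying *every* attribute of the best arm. Our hardness parameter charges only for its smallest margin.

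Three further ideas come from other work. The within-arm gaps in (2) are of the kind used for max-min trees (Garivier et al., 2016; Li et al., 2026), and Li et al. prove that SR returns approximately optimal arms. Searching first and then verifying on fresh samples follows Karnin (2016). Zhao et al. (2023) obtain faster rates for halving from events that require many arms to deviate at once.

## 2 PROBLEM FORMULATION

**Constrained Grouped Bandit Setting.** Attribute $j\in[M]$ of arm $i\in[K]$ produces i.i.d. rewards with mean $\mu_{ij}$, independently of the other attributes. Rewards are $R$-sub-Gaussian: $\mathbb E e^{a(X-\mu_{ij})}\le e^{R^2a^2/2}$ for all real $a$. For a known threshold $\tau$, write
$$\mu_i=\frac1M\sum_j\mu_{ij},\qquad x_{ij}=\mu_{ij}-\tau,\qquad s_i=\min_jx_{ij},\qquad W=\max_{i,j}|x_{ij}|.$$
We call $(x_{i1},\dots,x_{iM})$ the *row* of arm $i$ and $s_i$ its *margin*. We assume $s_i\ne0$ for all $i$, since otherwise (1) is vacuous.

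The feasible set is $\mathcal F=\{i:s_i>0\}$. The best arm $i^\star$ maximizes $\mu_i$ over $\mathcal F$ and is assumed unique. If $\mathcal F=\emptyset$, then $i^\star=0$. Arms other than $i^\star$ are *competitors*.

**Objective.** The learner adaptively draws at most $T$ samples, each from one attribute, and outputs $I_T\in\{0,\dots,K\}$. It seeks to minimize $\mathbb P(e)=\mathbb P(I_T\ne i^\star)$.

## 3 LOWER BOUND

Let $\gamma=s_{i^\star}$ and $\Delta_i=\max\{\mu_{i^\star}-\mu_i,0\}$. If $i^\star=0$, put $\gamma=\infty$ and $\Delta_i=0$. The *risky* arms are $\mathcal R=\{i\ne i^\star:\Delta_i=0\}$, and they are all infeasible. We use $1/0=\infty$ and $1/\infty=0$, and an empty maximum is $0$.

**Complexity Parameter Definitions.** For a family of positive numbers with sorted values $a_{(1)}\le a_{(2)}\le\cdots$, let $h(a)=\max_m m\,a_{(m)}^{-2}$. Then $h(a)\le\sum_ia_i^{-2}$, and at most $h(a)\epsilon^2$ members are at most $\epsilon$.

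For an infeasible arm $i$ and a level $t>s_i$, the *search cost* is
$$\psi_i(t)=h\big((\max\{x_{ij},t\}-s_i)_{j\in[M]}\big).\tag{2}$$
It measures the difficulty of finding one attribute below level $t$. It is nonincreasing in $t$ and at least $(t-s_i)^{-2}$. For feasible arms, put $\psi_i\equiv\infty$.

A set $D$ is *admissible* if $\mathcal R\subseteq D\subseteq\mathcal F^c$. It represents the arms that are discarded for infeasibility. Let $\bar D$ be the set of remaining competitors. Put $g_i=\gamma-s_i$ for $i\in D$ and $g_i=\Delta_i$ for $i\in\bar D$. Define the *verification hardness*, the *overall hardness* and the *total search cost* by
$$H_v=\max\Big\{\gamma^{-2},\ \max_{i\ne i^\star}\min\{\Delta_i^{-2},\psi_i(0)\}\Big\},$$
$$H(D)=\max\Big\{H_v,\ h(g),\ \max_{i\in D}\psi_i(\gamma)\Big\},\qquad S(D)=\sum_{i\in D}\psi_i(\gamma).$$
The complexity of an instance $\mathcal B$ at error level $\delta$ is
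$$T^\star(\mathcal B,\delta)=\min_{D\text{ admissible}}\big\{S(D)+H(D)\log(1/\delta)\big\}.$$

**Remark 1.** The *sum* of the search costs is paid once. Only their *maximum* multiplies $\log(1/\delta)$. For comparison, with arms sorted by decreasing mean, the parameters in (1) are
$$H_2^R=\max_{i\ge|\mathcal R|+2}i\Delta_i^{-2},\qquad H_f=\frac{K\gamma^{-2}}{\log K},\qquad H_{\rm tbp}=K\max_{i\in\mathcal F^c}H_{\rm tbp}(i),$$
where $H_{\rm tbp}(i)=\sum_jx_{ij}^{-2}$.

Write $\mathcal B'\preceq\mathcal B$ if the following hold after relabeling arms and the attributes within each arm:

- The two instances have the same $i^\star$.
- $\gamma'\ge\gamma$, and $\Delta_i'\ge\Delta_i$ for every competitor.
- In each infeasible arm of $\mathcal B$, one worst attribute has not increased and no other attribute has decreased.

Every set admissible for $\mathcal B$ is then admissible for $\mathcal B'$, and none of $H_v$, $H(D)$, $S(D)$ increases. Hence $T^\star(\mathcal B',\delta)\le T^\star(\mathcal B,\delta)$.

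**Theorem 1 (Lower Bound).** *Let $M\ge2$ and let $\mathcal B$ be any instance. There are a finite set $\mathcal C$ of instances $\mathcal B'\preceq\mathcal B$ and one further instance $\mathcal B_0$, all Gaussian with variance $R^2$ and with $W'\le12KMW$, such that the following holds for every $\delta\in(0,2^{-8}]$. We have $T^\star(\mathcal B_0,\delta)\le T^\star(\mathcal B,\delta)$, and any learner with error at most $\delta$ on $\mathcal C$ and at most $1/2$ on $\mathcal B_0$ needs*
$$T\ge R^2\,T^\star(\mathcal B,\delta)/118.$$

*Proof Sketch and Discussion.* In each infeasible arm we hide the violation among identical attributes. We then promote one competitor to be the best arm. Separate changes of measure give the verification term, the rest of $H(D)$, and $S(D)$. A condition such as the one on $\mathcal B_0$ is needed, since a learner that is promised a feasible arm need not verify it. The full proof is in Appendix C.

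No learner attains $H(D)$ on all instances at once.

**Proposition 2 (Price of Adaptation).** *Let $K\ge4$ and $M=2$. There are $K$ Gaussian instances, each with $W/\gamma\le K2^K$, such that for every $T$ and every learner, one of them satisfies*
$$\mathbb P(e)\ge\frac14\exp\Big(-\frac{16T}{R^2K\min_DH(D)}\Big).$$

On these instances $\log(W/\gamma)=O(K)$. An upper bound in terms of $H(D)$ must therefore lose a factor of order at least $\log(W/\gamma)$ on them.

## 4 MULTI-THRESHOLD SEQUENTIAL HALVING

### 4.1 Notation

Let $L=\lceil\log_2K\rceil+1$, $\lambda=\log(eM)$ and $\beta=\log(3KM^2)$. We subtract $\tau$ from every reward and break ties by a fixed rule. A round with $k$ surviving arms uses the sample size
$$n(k)=M\Big\lfloor\frac{T}{24M}\max\Big\{\frac1{kL},\frac1K\Big\}\Big\rfloor.$$

### 4.2 Algorithm description

The basic step estimates the mean and the margin of one arm. Every call uses new samples.

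> **Algorithm 1: Probe$(i,n)$**
>
> 1. **Uniform phase.** Sample each attribute $n/M$ times. Let $\hat\mu_i$ be the average of these $n$ samples.
> 2. **APT phase.** Continue from these samples for $n$ more steps. At each step pull an attribute minimizing $\sqrt{N_j}\,|\hat x_j|$, where $N_j$ is its count and $\hat x_j$ its empirical mean. Let $j_1$ minimize $\hat x_j$ at the end.
> 3. **SR phase.** Start afresh with all attributes active. For $m=M,\dots,2$, bring each active attribute to $\lceil n/(m\lambda)\rceil$ samples and discard the one with the largest empirical mean. Let $j_2$ be the survivor.
> 4. **Verification phase.** Draw $n$ fresh samples from $j_1$ and $n$ from $j_2$. Let $\hat s_i$ be the smaller of the two averages. Return $(\hat\mu_i,\hat s_i)$.

For the current set $\mathcal A$ of surviving arms, let $\mathrm{Top}(t,m)$ consist of the $m$ arms with largest $\hat\mu_i$ in $\{i\in\mathcal A:\hat s_i\ge t\}$. If there are fewer than $m$ such arms, it contains them all.

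> **Algorithm 2: MTSH$(T,\tau)$**
>
> Set $\mathcal A=[K]$. For $r=1,\dots,L$:
>
> 1. Let $k=|\mathcal A|$. Run Probe$(i,n(k))$ for each $i\in\mathcal A$, and let $u=\max_{i\in\mathcal A}|\hat s_i|$.
> 2. Form the *central list* $\mathrm{Top}(0,\lceil k/4\rceil)$ and the *side lists*
> $$\mathrm{Top}\Big(\pm2^{-j}u,\ \Big\lfloor\frac{k}{8(j+1)(j+2)}\Big\rfloor\Big),\qquad j=0,1,2,\dots$$
> 3. If $r<L$, replace $\mathcal A$ by the union of the lists, padded with other members of $\mathcal A$ to size $\lceil k/2\rceil$.
>
> In round $L$ one arm remains. Return it if its estimate satisfies $\hat s_i\ge0$, and otherwise return $0$.

Side lists with negative thresholds protect a best arm whose margin is too small to resolve in early rounds. Those with positive thresholds screen out barely infeasible arms when the best arm is comfortably feasible. The algorithm uses neither $R$ nor $W$ nor any gap. Appendix A checks that it respects the budget.

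### 4.3 Theoretical Analysis

For infeasible $i$, let $\phi_i=\min\{H_{\rm tbp}(i),\lambda\psi_i(0)\}$. Define
$$H^\circ(D)=\max\Big\{h\big((\Delta_i)_{i\in\bar D}\big),\ \min\{|D|+1,K/L\}\,\gamma^{-2},\ \max_{i\in D}\phi_i\Big\},$$
and let $\kappa=L\lambda\log^2(2+W/\gamma)$.

**Theorem 3 (Performance of MTSH).** *There are universal constants $c,C>0$ such that the following hold for all $K,M\ge1$, all $T\ge24KM$, every instance and every admissible $D$.*

*(a) If $T\ge CR^2\beta K\max_{i\in D}\phi_i$, then*
$$\mathbb P(e)\le2K\exp\Big(-\frac{cT}{R^2LH^\circ(D)}\Big).$$

*(b) If $T\ge CR^2\beta\kappa S(D)$, then*
$$\mathbb P(e)\le3KM\exp\Big(-\frac{cT}{R^2\kappa H(D)}\Big).$$

*In particular, for $\delta\le1/2$, any budget $T\ge\max\{24KM,\ CR^2\beta\kappa\,T^\star(\mathcal B,\delta)\}$ gives $\mathbb P(e)\le\delta$.*

*Proof Sketch.* If the best arm clears the threshold of a list, it is excluded only when other arms fill the entire list. In a round with $k$ arms, a search fails with probability roughly $\exp(-T/(kL\phi_i))$. Filling the central list with infeasible arms takes order $k$ independent failures, which cancels the $k$ in the denominator. For (b), we apply this argument to the side list whose threshold lies just below $\hat s_{i^\star}$. The full proof is in Appendix D.

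To compare with (1), take $K\ge2$ and $D=\mathcal R$. Since $\log K\le L\le3\log K$, the definitions give
$$H^\circ(\mathcal R)\le\max\Big\{H_2^R,\ \min\{H_f,(|\mathcal R|+1)\gamma^{-2}\},\ \frac{H_{\rm tbp}}K\Big\}\le H_{FC}.$$
Part (a) applies once $T\ge\max\{24KM,CR^2\beta H_{\rm tbp}\}$. Up to a universal constant, this is no additional requirement. Indeed, (1) assumes $T\ge4K^2M$ and $T\ge256R^2H_{\rm tbp}\log M$, and it is below $1$ only when $T>32R^2\log(K)\log(3K^2)H_{FC}$.

The analysis rests on the following property of Probe. The margin is unlikely to be underestimated, whatever $M$ is. The search cost affects only overestimation.

**Lemma 4.** *Let $R=1$, let $n$ be a positive multiple of $M$, and let $\epsilon>0$. The output of Probe$(i,n)$ satisfies:*

*(i) $\mathbb P(\hat s_i\le s_i-\epsilon)\le2e^{-n\epsilon^2/2}$ and $\mathbb P(|\hat s_i|>2W)\le4e^{-nW^2/2}$.*

*(ii) If $i$ is infeasible and $t>s_i$, then $\mathbb P(\hat s_i\ge t)\le3M^2e^{-n/(64\lambda\psi_i(t))}$.*

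*(iii) If $i$ is infeasible, then $\mathbb P(\hat s_i\ge0)\le3M^2e^{-n/(64\phi_i)}$.*

## 5 ANALYSIS ON SYNTHETIC INSTANCES

We evaluate the bounds on four families modeled on the test cases of Mukherjee and Moharir. This is a comparison of guarantees, and we report no simulations. Let $R=1$, $K,M\ge2$ and $\varepsilon\le1/(KM)$.

| Instance | Row of the best arm | Row of each competitor |
|---|---|---|
| Risky | $(\varepsilon,\dots,\varepsilon)$ | $(-\varepsilon,3\varepsilon,\dots,3\varepsilon)$ |
| Feasibility | $(\varepsilon,4,\dots,4)$ | $(1,\dots,1)$ |
| Mean | $(1+\varepsilon,\dots,1+\varepsilon)$ | $(1,\dots,1)$ |
| Combined | $(\varepsilon,1,\dots,1)$ | $(-1,3,\dots,3)$ |

Each bound has an exponent of the form $T\varepsilon^2/A$. The next table gives $A$ up to universal constants.

| Instance | FCSR bound (1) | Theorem 3 | Theorem 1 |
|---|---|---|---|
| Risky | $KM\log K$ | $K+M\log K$ | $K+M$ |
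| Feasibility | $K$ | $\log K$ | $1$ |
| Mean | $K\log K$ | $K\log K$ | $K$ |
| Combined | $K$ | $\min\{K,\ \log K\log M\log^2(1/\varepsilon)\}$ | $1$ |

On the risky instance, $T^\star$ has order $\varepsilon^{-2}\big(KM+(K+M)\log(1/\delta)\big)$. The product $KM$ is therefore necessary as a one-time cost, but it does not govern the decay of the error.

## 6 CONCLUSIONS

MTSH improves the error exponent for constrained grouped bandits by a factor as large as order $K$. Its budget matches our lower bound up to logarithmic factors on every gap profile. We have not optimized the constants, which are worse than the one stated in (1). The exact logarithmic factor remains open: Proposition 2 forces $\log(W/\gamma)$, while Theorem 3(b) pays its square.

## References

- J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. COLT, 2010.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
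- K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972, 2026.
- J. Bian and V. Y. F. Tan. Asymptotically optimal linear best feasible arm identification with fixed budget. UAI, 2025.
- T. Cai and K. Kandasamy. Constrained best arm identification with tests for feasibility. arXiv:2511.09808, 2025.
- A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. COLT, 2016.
- S. Dharod, M. P. Sravani, S. Heda and S. Moharir. Constrained best arm identification in grouped bandits. arXiv:2412.08031, 2024.
- F. Z. Faizal and J. Nair. Constrained pure exploration multi-armed bandits with a fixed budget. arXiv:2211.14768, 2022.
- A. Garivier, E. Kaufmann and W. Koolen. Maximin action identification: a new bandit framework for games. COLT, 2016.
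- M. Goldberger. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635, 2026.
- Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
- Z. Karnin, T. Koren and O. Somekh. Almost optimal exploration in multi-armed bandits. ICML, 2013.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.
- Y. Li, T. Nguyen and K.-S. Jun. $\varepsilon$-good action identification in fixed-budget Monte Carlo tree search. arXiv:2605.11324, 2026.
- A. Locatelli, M. Gutzeit and A. Carpentier. An optimal algorithm for the thresholding bandit problem. ICML, 2016.
- R. Mukherjee and S. Moharir. Fixed-budget constrained best arm identification in grouped bandits. arXiv:2603.04007, 2026.
- Y. Zhao, C. Stephens, C. Szepesvári and K.-S. Jun. Revisiting simple regret: fast rates for returning a good arm. ICML, 2023.

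# Supplementary Material

Dividing the rewards and $\tau$ by $R$ changes no decision of MTSH and multiplies every hardness parameter by $R^2$. We therefore take $R=1$ throughout.

## A BUDGET COMPLIANCE

**Lemma 5.** *If $T\ge24KM$, then MTSH is well defined, uses at most $T$ samples, and*
$$n(k)\ge\frac T{48}\max\Big\{\frac1{kL},\frac1K\Big\}.\tag{3}$$

*Proof.* The argument of the floor in $n(k)$ is at least $1$, which gives (3).

Since $\sum_{j\ge0}1/((j+1)(j+2))=1$, the side lists hold at most $\lfloor k/4\rfloor$ arms in total. Also $\lceil k/4\rceil+\lfloor k/4\rfloor\le\lceil k/2\rceil$. Hence round $r$ has $k_r=\lceil K/2^{r-1}\rceil$ arms, $k_L=1$, and $\sum_rk_r\le2K+L\le3K$.

The SR phase uses at most $M+\frac n\lambda\big(\frac12+\sum_{m=2}^M\frac1m\big)\le2n$ samples, so a probe uses at most $6n$. The total is at most $\sum_r\frac T4\big(\frac1L+\frac{k_r}K\big)\le T$. ∎

## B DISCUSSION ON TERMINOLOGY

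By the *gap profile* of $\mathcal B$ we mean the information retained by the order $\preceq$. Our optimality claim concerns guarantees that are monotone in this order, as $T^\star$ is. The order gives no credit for an arm having several violated attributes, and it ignores the margins of feasible competitors. A finer guarantee might exploit these features.

MTSH itself meets the hypotheses of Theorem 1 with a budget of $24KM$ plus $T^\star(\mathcal B,\delta)$ times a polynomial in $\log(KM)$ and $\log(2+W/\gamma)$. On $\mathcal C$ this follows from Theorem 3(b), since $W'/\gamma'\le12KMW/\gamma$. On the instance $\mathcal B_0$ constructed below, use part (b) if it has no feasible arm, and part (a) with $D=\emptyset$ otherwise.

## C PROOF OF LOWER BOUND

### C.1 Proof Strategy

All constructed instances are Gaussian with unit variance, and we specify them by their rows. Let $N_{ij}$ count the pulls of attribute $(i,j)$, and let $N_i=\sum_jN_{ij}$. For instances with rows $x,x'$ and laws $\mathbb P,\mathbb P'$, the divergence between the laws of the learner's history is
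$$\mathrm{KL}=\tfrac12\sum_{i,j}\mathbb E[N_{ij}](x_{ij}-x'_{ij})^2.$$
For every event $E$, it is at least the binary divergence $\mathrm{kl}(\mathbb P(E),\mathbb P'(E))$ (Kaufmann et al., 2016, Lemma 1). Consequently
$$\mathbb P(E)\log\frac1{\mathbb P'(E)}\le\mathrm{KL}+\log2.\tag{4}$$
Write $q=\log(1/\delta)\ge8\log2$. Then
$$\mathbb P'(E)\le\delta\quad\Longrightarrow\quad\mathbb P(E)\le\tfrac18+\mathrm{KL}/q.\tag{5}$$
We use (5) to bound each part of $T^\star$ by a multiple of $T$.

### C.2 Definition of Bandit Problems

Let $Z=3KMW$. Note that $\Delta_i\le2W$ and $H_v\ge W^{-2}$.

The *dummy row* is $(-Z,W,\dots,W)$. If the best row has average at least $Z$, a dummy has mean gap at least $Z-W\ge2W$. In the definition of $\preceq$ it can then be matched to any competitor of $\mathcal B$. The same is true when neither instance has a feasible arm.

Fix a finite level $t\in\{0,\gamma\}$ and an infeasible arm $i$. Let $m$ attain the maximum defining $\psi_i(t)$, and let $x_{i(m)}$ be the $m$-th smallest entry of its row. Put $y_i=\max\{x_{i(m)},t\}\in[0,W]$ and $m_i=\lceil m/2\rceil$. Then $M-m_i\ge M/3$ and
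$$(y_i-s_i)^2/m_i\le2/\psi_i(t).\tag{6}$$

The *clean row* of $i$ has its first $m_i$ entries equal to $y_i$ and the rest equal to a number $z_i$. The row *planted at $j\le m_i$* is obtained from it by lowering entry $j$ to $s_i$. Choose $z_i$ so that planted rows have average $Z-\Delta_i$. This forces $W\le z_i\le3Z+W$.

A planted row has worst entry $s_i$, and its other sorted entries are at least those of the original row. It can therefore be matched to arm $i$.

For a feasible competitor, both "clean" and "planted" mean the constant row $Z-\Delta_i$, with $m_i=1$. Planting then contributes nothing to any divergence.

Every row used below has entries of absolute value at most $4Z=12KMW$.

### C.3 Proof of Theorem 1

**Step 1: Verification.** We show that
$$qH_v\le16T.\tag{7}$$

Suppose first that $H_v=\gamma^{-2}$. Put in $\mathcal C$ the instance where $i^\star$ has row $(\gamma,2Z,\dots,2Z)$ and all other arms are dummies. Obtain $\mathcal B_0$ by changing the entry $\gamma$ to $-\gamma$. It has no feasible arm, and its search costs at level $0$ are at most $\max\{\gamma^{-2},M/Z^2\}=H_v$. Thus $T^\star(\mathcal B_0,\delta)\le qH_v$. The divergence from $\mathcal B_0$ to this member of $\mathcal C$ is at most $2T\gamma^2=2T/H_v$.

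Otherwise $H_v=\min\{\Delta_p^{-2},\psi_p(0)\}$ for some competitor $p$. Let $\eta=H_v^{-1/2}$, so that $\Delta_p\le\eta\le W$, and use level $t=0$. Put in $\mathcal C$ the $m_p$ instances where $p$ is planted, arm $i^\star$ (if it exists) has constant row $Z$, and all other arms are dummies.

In $\mathcal B_0$, give $p$ instead its clean row with $2\eta$ added to every entry. This row has margin at least $2\eta$ and average at least $Z+\eta$, so $p$ is best. The former best arm has gap at least $\eta$, and the dummies have gaps at least $KW$. Taking $D=\emptyset$ gives $T^\star(\mathcal B_0,\delta)\le qH_v$.

Choose the planted position $j\le m_p$ with the smallest expected count under $\mathcal B_0$. By (6) and $\frac12(a+b)^2\le a^2+b^2$, the divergence from $\mathcal B_0$ to that member of $\mathcal C$ is at most
$$4\eta^2T+2T/\psi_p(0)\le6T/H_v.$$

In both cases $T^\star(\mathcal B_0,\delta)\le qH_v\le T^\star(\mathcal B,\delta)$. Apply (5) to the event that the learner outputs the correct answer for $\mathcal B_0$. This gives $\frac12\le\frac18+6T/(qH_v)$, which is (7).

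If $i^\star=0$, then $T^\star(\mathcal B,\delta)=qH_v$ and the proof is complete. Assume from now on that $i^\star\ne0$.

**Step 2: A change of measure for each competitor.** Use level $t=\gamma$. A *promoted row* of a competitor $p$ is one of the following:

- its clean row, with $\Delta_p$ added to every entry;
- if $p$ is infeasible, a planted row with $\max\{\Delta_p,\gamma-s_p\}$ added to every entry.

A promoted row has margin at least $\gamma$ and average at least $Z$. Add to $\mathcal C$ all instances where arm $i^\star$ is a dummy, one competitor $p$ is promoted, and every other competitor is planted. Arm $p$ is the unique best arm of such an instance. Exchanging the labels $p$ and $i^\star$ shows that the instance is $\preceq\mathcal B$.

Let
$$U=\{p\ne i^\star:\psi_p(\gamma)>16T/q\},$$
and let $V$ be the set of other competitors. All arms in $V$ are infeasible. Put $d_p=\Delta_p$ for $p\in U$ and $d_p=\max\{\Delta_p,\gamma-s_p\}$ for $p\in V$. We claim that
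$$d_p^{-2}\le H_v\quad\text{for every competitor }p.\tag{8}$$
For $p\in U$, (7) gives $\psi_p(0)\ge\psi_p(\gamma)>H_v$, so $\Delta_p^{-2}\le H_v$. For $p\in V$, we have $d_p^{-2}\le\min\{\Delta_p^{-2},s_p^{-2}\}\le H_v$.

Let $\mathbb P_1$ be the law when arm $i^\star$ is a dummy, the arms in $U$ are clean, and the arms in $V$ are planted at position $1$. For a competitor $p$, obtain a member of $\mathcal C$ as follows. Add $d_p$ to every entry of row $p$, and plant each $i\in U\setminus\{p\}$ at the position $j\le m_i$ minimizing $\mathbb E_1N_{ij}$. By (6), the divergence from $\mathbb P_1$ is at most
$$\tfrac12d_p^2\,\mathbb E_1N_p+\sum_{i\in U}\frac{\mathbb E_1N_i}{\psi_i(\gamma)}\le\tfrac12d_p^2\,\mathbb E_1N_p+\frac q{16}.$$
Applying (5) to $\{I_T\ne p\}$ gives
$$\mathbb E_1N_p\ge2qd_p^{-2}\big(\tfrac34-\mathbb P_1(I_T=p)\big).$$
Summing over $p$ and using (8) gives $T\ge\frac32q\sum_pd_p^{-2}-2qH_v$. By (7),
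$$q\sum_{p\ne i^\star}d_p^{-2}\le22T.\tag{9}$$

**Step 3: The one-time search cost.** For $p\in V$, let $b_p=\min\{q\Delta_p^{-2},\psi_p(\gamma)\}$. Then $b_p\le qH_v\le16T$. Let $\mathbb P_2$ be the law when arm $i^\star$ is a dummy and all competitors are planted at independent uniform positions. We average over a hidden position, as in Auer et al. (2002).

Fix $p\in V$ and the planted positions in all other arms. Let $E_p=\{I_T\ne p,\ N_p\le b_p/8\}$. Modify the learner so that it stops and outputs $p$ whenever its next pull would make $N_p>b_p/8$. This preserves the probability of $E_p$ on every instance. All divergences in this step refer to the modified learner.

The divergence from "$p$ clean" to "$p$ clean plus $\Delta_p$" is at most $b_p\Delta_p^2/16\le q/16$. The second instance is in $\mathcal C$ and has best arm $p$. By (5), $E_p$ has probability at most $1/4$ when $p$ is clean.

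By (6), the divergence from "$p$ clean" to "$p$ planted at $j$", averaged over $j\le m_p$, is at most $b_p/(8\psi_p(\gamma))\le1/8$. The inequalities of Pinsker and Jensen bound the average total variation distance by $1/4$. Averaging also over the other positions gives $\mathbb P_2(E_p)\le1/2$.

For the original learner it follows that $\mathbb P_2(N_p>b_p/8)\ge\frac12-\mathbb P_2(I_T=p)$. Hence
$$T\ge\sum_{p\in V}\mathbb E_2N_p\ge\frac1{16}\sum_{p\in V}b_p-\frac18\max_{p\in V}b_p,$$
and so
$$\sum_{p\in V}b_p\le48T.\tag{10}$$

**Step 4: Conclusions.** Take
$$D=\{p\in V:\ \psi_p(\gamma)\le q\Delta_p^{-2}\ \text{ and }\ \gamma-s_p>\Delta_p\}.$$
By (8), no risky arm lies in $U$. Risky arms satisfy both displayed conditions, so $D$ is admissible.

For $p\in D$ we have $\psi_p(\gamma)=b_p$ and $g_p=d_p$. Thus $S(D)\le48T$ by (10). The definition of $V$ gives $q\max_{p\in D}\psi_p(\gamma)\le16T$.

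For $p\in\bar D$, either $g_p=d_p$, or $p\in V$ and $qg_p^{-2}=b_p$. So (9) and (10) give $q\,h(g)\le70T$. Together with (7), this yields $S(D)+qH(D)\le118T$. ∎

### C.4 Proof of Proposition 2

We use the one-arm flipping scheme of Carpentier and Locatelli (2016), with geometrically spaced margins. In the reference instance, arm $i$ has row $(-2^i,\ 2^{K+1}i)$. In instance $p$, change the first entry of row $p$ to $2^p$. Then $p$ is the only feasible arm, $\gamma=2^p$, and $W/\gamma\le K2^K$.

For $i<p$ we have $\Delta_i\ge2^K(p-i)$, so $D=\{i:i>p\}$ is admissible. For $i>p$ we have $g_i=2^p+2^i$ and $\psi_i(\gamma)\le\psi_i(0)\le2\cdot4^{-i}$. Thus $g_i\ge2^p|i-p|$ for every competitor, and $H(D)\le2\cdot4^{-p}$.

Under the reference law, some $p$ satisfies $\mathbb P(I_T=p)+\mathbb EN_p/T\le2/K$. For this $p$ we have $\mathbb P(I_T\ne p)\ge1/2$, and the divergence to instance $p$ is at most
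$$\frac12\cdot\frac{2T}K\cdot4^{p+1}\le\frac{8T}{KH(D)}.$$
By (4), the error on instance $p$ is at least $\frac14e^{-2\mathrm{KL}}$, which proves the claim. ∎

## D PROOF OF UPPER BOUND ON MTSH ERROR

### D.1 Proof of Lemma 4

Drop the index $i$ and sort the row so that $s=x_1\le\dots\le x_M$.

**(i)** Given $j_1$ and $j_2$, each verification average is $n^{-1/2}$-sub-Gaussian with mean in $[s,W]\subseteq[-W,W]$. A union bound gives both claims.

**(ii)** Let $\eta=t-s$ and $\psi=\psi_i(t)$. By definition, $\max\{x_m-s,\eta\}\ge\sqrt{m/\psi}$ for every $m$.

Suppose $x_{j_2}>s+\eta/2$. Then the SR phase discarded attribute $1$ at a time when some number $m\ge2$ of attributes were active. Let $j$ be the largest index active at that time. We have $x_j\ge x_m$ and $x_j\ge x_{j_2}$, so
$$x_j-s\ge\tfrac12\sqrt{m/\psi}.$$
Moreover, after $\lceil n/(m\lambda)\rceil$ samples each, the empirical mean of attribute $1$ was at least that of attribute $j$.

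For a fixed pair $(m,j)$ satisfying the display, this last event has probability at most
$$\exp\Big(-\frac n{m\lambda}\cdot\frac{(x_j-s)^2}4\Big)\le e^{-n/(16\lambda\psi)}.$$
There are at most $M^2$ pairs.

If instead $x_{j_2}\le s+\eta/2$, the verification average of $j_2$ reaches $t$ with conditional probability at most $e^{-n\eta^2/8}\le e^{-n/(8\psi)}$. Adding the two bounds proves (ii).

**(iii)** By (ii), it suffices to prove the bound with $G=H_{\rm tbp}(i)$ in place of $\phi_i$, and we may assume $G<\infty$. The argument is that of Locatelli et al. (2016). The uniform phase removes its dependence on $\log n$.

Let $b=\frac14\sqrt{n/G}$. Let $\xi$ be the event that, for every $j$ and every $N\in[n/M,2n]$, the mean of the first $N$ samples of attribute $j$ lies within $b/\sqrt N$ of $x_j$. On a block $N_0\le N\le2N_0$, a failure requires a centered partial sum of length at most $2N_0$ to exceed $b\sqrt{N_0}$ in absolute value. By the sub-Gaussian maximal inequality, this has probability at most $2e^{-b^2/4}$. Each attribute needs $\lceil\log_2(2M)\rceil\le M$ blocks, so
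$$\mathbb P(\xi^c)\le2M^2e^{-n/(64G)}.$$

Work on $\xi$. Some attribute $p$ receives at least $n/(Gx_p^2)$ of the $n$ APT pulls. Since $n/M\ge1$, its count just before its last pull is at least $n/(Gx_p^2)$. Its index at that time is therefore at least $4b-b=3b$.

As $p$ had the smallest index, every attribute then satisfied $\sqrt{N_j}|x_j|\ge2b$. Counts only increase, so at the end $|\hat x_j-x_j|\le|x_j|/2$ for all $j$. All signs are correct, and hence $x_{j_1}<0$.

The verification average of $j_1$ is then nonnegative with conditional probability at most $e^{-nx_{j_1}^2/2}\le e^{-n/(2G)}$. This proves (iii). ∎

### D.2 Two counting bounds

**Lemma 6.** *Consider at most $K$ independent events $E_i$ with $\mathbb P(E_i)\le3M^2e^{-n/a_i}$, where $0<a_i\le a$. Let $y>0$. Suppose that $n\ge2\beta\max_ia_i$ or that $ny\ge4\beta\sum_ia_i$. Then at least $y$ of the events occur with probability at most $e^{-ny/(4a)}$.*

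*Proof.* Call $i$ slow if $a_i>n/(2\beta)$. Under either hypothesis at most $y/2$ indices are slow. Every other index satisfies
$$\mathbb P(E_i)\le K^{-1}e^{\beta-n/a_i}\le K^{-1}e^{-n/(2a)}.$$
At least $m=\lceil y/2\rceil$ of these other events must occur. A union bound over at most $K^m$ subsets gives probability at most $e^{-mn/(2a)}\le e^{-ny/(4a)}$. ∎

Suppose $i^\star\ne0$. Fix a round and condition on the past, with $i^\star$ among the $k$ survivors. Write $n=n(k)$. The probes of different arms are conditionally independent.

Say that a surviving competitor $i$ *outranks* $i^\star$ if $\hat\mu_i\ge\hat\mu_{i^\star}$. The difference of these estimates is $\sqrt{2/n}$-sub-Gaussian with mean $\mu_i-\mu_{i^\star}$. Hence
$$\mathbb P(i\text{ outranks }i^\star)\le e^{-n\Delta_i^2/4}.\tag{11}$$
Write $H^\circ=H^\circ(D)$. For $y>0$, at most $y$ arms of $\bar D$ have $\Delta_i\le\sqrt{y/H^\circ}$. Applying (11) to the others gives
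$$\mathbb P(\text{more than }y\text{ arms of }\bar D\text{ outrank }i^\star)\le Ke^{-ny/(4H^\circ)}.\tag{12}$$

Say that $i^\star$ is *lost* in a round if it belongs to no list. An error requires this to happen in some round. This includes round $L$, where all side lists are empty.

### D.3 Proof of Theorem 3(a)

Take $C\ge6144$. By (3), every round has $n\ge128\beta\max_{i\in D}\phi_i$.

If $i^\star=0$, then $D=[K]$, and an error requires the last arm to have $\hat s_i\ge0$. By Lemma 4(iii), this has probability at most $e^{-n(1)/(128H^\circ)}$. The claim follows from (3). Now assume $i^\star\ne0$.

**Rounds with $k\ge32(|D|+1)$.** Every survivor clears the threshold $-u$, whose list has size $\lfloor k/16\rfloor$. If $i^\star$ is lost, more than $k/16-1-|D|\ge k/32$ arms of $\bar D$ outrank it. By (12), this has probability at most $Ke^{-nk/(128H^\circ)}$.

**Rounds with $k<32(|D|+1)$.** Here (3) gives
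$$n\gamma^2\ge\frac{T\gamma^2}{1536L\min\{|D|+1,K/L\}}\ge\frac T{1536LH^\circ}.$$
If $i^\star$ is absent from the central list, one of the following occurs:

- $\hat s_{i^\star}<0$. By Lemma 4(i), this has probability at most $2e^{-n\gamma^2/2}$.
- More than $k/8$ arms of $\bar D$ outrank $i^\star$. By (12), this has probability at most $Ke^{-nk/(32H^\circ)}$.
- At least $k/8$ surviving arms of $D$ have $\hat s_i\ge0$. By Lemma 4(iii) and Lemma 6 with $a_i=64\phi_i$, this has probability at most $e^{-nk/(2048H^\circ)}$.

**Summing over rounds.** Since $nk\ge T/(48L)$, every exponent above is at least $T/(10^5LH^\circ)$. As $L(K+3)\le4K^2$, we obtain
$$\mathbb P(e)\le4K^2\exp\Big(-\frac T{10^5LH^\circ}\Big).$$
Part (a) follows because $\mathbb P(e)\le\sqrt{\mathbb P(e)}$. ∎

### D.4 Proof of Theorem 3(b)

Write $H=H(D)$. If $i^\star=0$, Lemma 4(ii) bounds the error by $3M^2e^{-n(1)/(64\lambda H)}$. Using (3) and taking a square root proves the claim.

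Now assume $i^\star\ne0$, and put
$$J=\lceil\log_2(32W/\gamma)\rceil,\qquad\Lambda=8(J+1)(J+2).$$
Then $L\lambda\Lambda$ is at most a universal constant times $\kappa$. For $C$ large enough, the hypothesis therefore gives
$$T\ge10^6\beta L\lambda\Lambda S(D).\tag{13}$$

**Rounds with $k<\Lambda$.** Here $n\ge T/(48L\Lambda)$. Arm $i^\star$ belongs to the central list unless $\hat s_{i^\star}<0$, or some competitor both outranks it and has $\hat s_i\ge0$. Each competitor satisfies $\Delta_i^{-2}\le H$ or $\psi_i(0)\le H$. By Lemma 4 and (11), $i^\star$ is lost with probability at most
$$3KM^2e^{-n/(64\lambda H)}.$$

**Rounds with $k\ge\Lambda$.** Define the deterministic quantities
$$y=\frac k{4\Lambda},\qquad\epsilon=\sqrt{y/H},\qquad\theta=\max\{\gamma,\epsilon\},\qquad t_0=\gamma-\tfrac34\theta.$$
They have the following properties.

- Each side list with index $j\le J$ has capacity at least $\lfloor k/\Lambda\rfloor\ge2y$.
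- At most $y$ competitors have $g_i\le\epsilon$.
- All $g_i$ are at most $2W$, so $H\ge(K-1)/(4W^2)$. Since $y\le(K-1)/4$, we get $\epsilon\le W$.
- If $i\in D$ and $g_i>\epsilon$, then $g_i\ge\theta$, so $t_0-s_i\ge g_i/4$. Each gap in (2) at level $t_0$ is thus at least a quarter of its value at level $\gamma$. Hence $\psi_i(t_0)\le16\psi_i(\gamma)$.

Consider four bad events.

1. $\hat s_{i^\star}\le\gamma-\theta/16$. By Lemma 4(i), its probability is at most $2e^{-n\epsilon^2/512}$.
2. $u>2W$. By Lemma 4(i) and $\epsilon\le W$, its probability is at most $4Ke^{-n\epsilon^2/2}$.
3. Some $i\in\bar D$ with $g_i>\epsilon$ outranks $i^\star$. By (11), its probability is at most $Ke^{-n\epsilon^2/4}$.
4. At least $y$ surviving arms $i\in D$ with $g_i>\epsilon$ have $\hat s_i\ge t_0$.

For the fourth event, use Lemma 4(ii) and Lemma 6 with $a_i=1024\lambda\psi_i(\gamma)$. The second hypothesis of Lemma 6 holds, because (3) and (13) give
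$$ny\ge\frac T{192L\Lambda}\ge4096\beta\lambda S(D).$$
So this event has probability at most $e^{-ny/(4096\lambda H)}$.

Suppose none of the four events occurs. We show that $i^\star$ is not lost. Let $z=\hat s_{i^\star}\in[-u,u]$, and let $t$ be the largest member of $\{\pm2^{-j}u:0\le j\le J\}$ with $t\le z$. Put $\omega=2^{-J}u\le\gamma/16$ and $f(z)=\min\{z/2,2z\}$.

If $|z|\ge\omega$, then $t\ge f(z)$. If $|z|<\omega$, then $t=-\omega\ge f(z)-2\omega$. Since $f$ is increasing and $2$-Lipschitz, in both cases
$$t\ge f(\gamma-\theta/16)-\frac\gamma8\ge\frac{3\gamma}8-\frac\theta8\ge t_0.$$

Now count the competitors that clear threshold $t$ and outrank $i^\star$. At most $y$ of them have $g_i\le\epsilon$. Among the rest, none lies in $\bar D$ and fewer than $y$ lie in $D$. The total is less than $2y$. Since $i^\star$ clears $t$, it belongs to the side list with that threshold.

**Summing over rounds.** In the second case $n\epsilon^2=ny/H\ge T/(192L\Lambda H)$. So in either case a round loses $i^\star$ with probability at most $8KM^2\exp(-T/(10^6L\lambda\Lambda H))$. Summing over $L\le K$ rounds and using $\mathbb P(e)\le\sqrt{\mathbb P(e)}$ gives
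$$\mathbb P(e)\le3KM\exp\Big(-\frac T{2\cdot10^6L\lambda\Lambda H}\Big),$$
which proves (b).

For the last assertion of the theorem, apply (b) to a set $D$ attaining $T^\star(\mathcal B,\delta)$. For $\delta\le1/2$ we have $\log(3KM/\delta)\le3\beta\log(1/\delta)$, so it suffices to take $C\ge3/c$. ∎
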